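# The Statistical Price of Interval Censoring for Prediction Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** When an outcome is recorded only as an interval, a valid prediction set must cover it under every censoring mechanism compatible with the data. This enlarges the oracle prediction set. We ask whether it also makes the oracle harder to learn. For a bounded outcome and $d\ge1$ bounded covariates, we suppose that the least favourable conditional density, whose level sets are the oracle sets, is $\beta$-Hölder. The censoring is otherwise unrestricted. We determine the minimax exponent of the expected excess volume over all procedures with finite-sample marginal coverage. If $\beta>(d+1)/2$, the rate is $n^{-\beta/(2\beta+d+1)}$, exactly as with uncensored outcomes. If $\beta<(d+1)/2$, it is $n^{-\beta/(2d+1+\min(\beta,1))+o(1)}$, which is polynomially slower. For a known Hölder class, the exponent is attained by a randomised split conformal procedure whose validity requires only exchangeability. The lower bound applies to all valid procedures, including those that do not try to cover the whole reported interval. For $\beta\ge1$, the results extend to arbitrary compact-set observations of a bounded vector outcome.

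## 1 Introduction

Many economic outcomes are recorded as ranges. Employers advertise salary bands, and respondents who will not state their income often agree to place it in a bracket. The researcher then sees covariates $X$ and an interval $[Y^L,Y^U]$ containing the outcome $Y$, and usually knows little about how that interval was chosen.

Liu, de Paula and Tamer (2025) show how to predict $Y$ in this situation. They characterise the smallest set that covers $Y$ with probability $1-\alpha$ under every censoring mechanism, and they construct a conformal set that is valid in finite samples and consistent for this oracle. Their characterisation describes one cost of censoring, the enlargement of the oracle, which remains even with unlimited data. This paper concerns a second cost. Holding the regularity of the target fixed, do we need more interval observations than exact observations to approach it?

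The comparison is possible because the oracle is still governed by a density. The true density of $Y$ is not identified, but the identified set has a least favourable member whose level sets are the oracle sets. Without censoring, this member is the ordinary conditional density. We can therefore impose the same smoothness condition on both problems.

Our main result, Theorem 3, gives the answer for every Hölder smoothness $\beta>0$ and every number $d\ge1$ of covariates, when the outcome and covariates are bounded. Among marginally valid procedures, the minimax expected excess volume is $n^{-e+o(1)}$, with the following exponents.

| Smoothness | $e$ with exact outcomes | $e$ with interval outcomes |
|---|---|---|
| $\beta\ge(d+1)/2$ | $\beta/(2\beta+d+1)$ | $\beta/(2\beta+d+1)$ |
| $1\le\beta<(d+1)/2$ | $\beta/(2\beta+d+1)$ | $\beta/(2d+2)$ |
| $0<\beta<1$ | $\beta/(2\beta+d+1)$ | $\beta/(2d+1+\beta)$ |

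Above the threshold $(d+1)/2$, censoring costs at most a constant factor, however irregularly the brackets depend on the covariates. Below it, censoring costs a power of the sample size. With a Lipschitz target, the rate slows from $n^{-1/5}$ to $n^{-1/6}$ for two covariates, and from $n^{-1/12}$ to $n^{-1/20}$ for nine.

The upper bounds come from a conformity score learned by minimising a convex loss. The procedure needs no bound on the number of components of the oracle and no separation condition. It also addresses two questions that Liu, de Paula and Tamer leave open: how to design scores under partial identification, and how to go beyond intervals.

### Literature review

With exact outcomes, rates for conformal density level sets are given by Lei, Robins and Wasserman (2013) and Lei and Wasserman (2014). Ohn (2026) develops a minimax theory for the conditional coverage and shape of such sets under a margin condition. Gao et al. (2025) study volume optimality relative to unions of a fixed number of intervals. The exact-outcome rate above is the familiar density estimation rate and serves only as our benchmark.

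Conformal calibration against an entire set of candidate outcomes is used by Javanmardi et al. (2023) and by Liu, de Paula and Tamer (2025). Worst-case losses for imprecise outcomes appear in Guillaume, Couso and Dubois (2017), and their link with maximum entropy is developed by Grünwald and Dawid (2004). Pukdee, Ke and Gupta (2025) and Wang and Chau (2026) give generalisation bounds for learning from imprecise targets. Those bounds concern prediction risk and contain an irreducible term due to the imprecision.

Several of our tools are borrowed. The least favourable density comes from Huber and Strassen (1973). Writing a convex loss as an integral of coverage–volume trade-offs follows Bach (2025). Our calibration combines the convex hull method of Provost and Fawcett (2001) with nested conformal prediction (Vovk, Gammerman and Shafer, 2005; Gupta, Kuchibhotla and Ramdas, 2022). The use of polynomial approximation in lower bounds is familiar from Lepski, Nemirovski and Spokoiny (1999).

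The exponent $\beta/(2d+2)$ is the slow rate that Birgé and Massart (1993) obtain for minimum contrast estimators over large classes. With exact outcomes a sieve avoids it. We show that with interval outcomes and $1\le\beta<(d+1)/2$, no valid procedure does. Rakhlin, Sridharan and Tsybakov (2017) find a similar threshold between correctly specified and misspecified regression. Here the model for the target is correctly specified throughout.

### Outline

Section 2 defines validity, the oracle and the least favourable density. Section 3 estimates the score, and Section 4 conformalises it. Section 5 gives the minimax rates, and Section 6 concludes. All proofs are in the Appendix.

## 2 Setup and definitions

Let $X\in[0,1]^d$, $d\ge1$, and $Y\in[0,1]$. We observe independent copies $Z_1,\dots,Z_n$ of $Z=(X,S)\sim P$, where $S=[Y^L,Y^U]\subseteq[0,1]$ may be a single point. A *completion* of $P$ is a joint law of $(Z,Y)$ under which $Z\sim P$ and $Y\in S$ almost surely.

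Write $\mu$ for Lebesgue measure and $m=P_X\otimes\mu$. A Borel set $C\subseteq[0,1]^{d+1}$ with sections $C(x)$ has average volume $m(C)$ and bracket coverage
$$\nu(C)=P(S\subseteq C(X)).$$
Containment events and infima over $S$ are universally measurable, and we use completed probability spaces. A *procedure* $C_n$ is a set whose indicator is jointly measurable in $(x,y)$, the sample and an independent randomisation. Fix $\alpha\in(0,1)$.

**Definition 1 (Validity).** A procedure is *valid for $P$* if
$$\mathbb P\{Y_{n+1}\in C_n(X_{n+1})\}\ge1-\alpha$$
whenever $(Z_i,Y_i)$, $i\le n+1$, are i.i.d. from a completion of $P$.

This asks only for coverage of the latent outcome, on average over the sample.

**Definition 2 (Oracle volumes).** The *oracle volume* $V_P$ is the infimum of $\mathbb E\,m(C_n)$ over procedures that are valid for $P$, and which may therefore use knowledge of $P$. The *conditional oracle volume* is
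$$V_P^c=\mathbb E\big[\inf\{\mu(C):P(S\subseteq C\mid X)\ge1-\alpha\}\big],$$
where $C$ ranges over finite unions of closed intervals.

The second quantity is the average volume of the oracle in Liu, de Paula and Tamer (2025). Our main theorem holds for either benchmark.

**Definition 3 (Least favourable density).** A Borel function $f\ge0$ is *least favourable* for $P$ if there is a completion $(Z,Y^*)$ under which $(X,Y^*)$ has density $f$ with respect to $m$ and
$$f(X,Y^*)=\inf_{y\in S}f(X,y)\quad\text{almost surely}.\tag{1}$$

By (1), an upper level set of $f$ contains $S$ exactly when it contains $Y^*$. The next result translates the Huber–Strassen theorem to our setting.

**Proposition 1.** *Suppose that under some completion the law of $(X,Y)$ is absolutely continuous with respect to $m$, as happens whenever $Y^L<Y^U$ almost surely. Then a least favourable density $f$ exists and is unique $m$-almost everywhere. With $\Gamma(\lambda)=\int(f-\lambda)_+\,dm$,*
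$$V_P=\max_{\lambda>0}\frac{1-\alpha-\Gamma(\lambda)}{\lambda}\le V_P^c.\tag{2}$$
*The volume $V_P$ is attained by randomising between $\{f>\lambda\}$ and $\{f\ge\lambda\}$ for a suitable $\lambda$.*

**Example 1.** Draw $Y^*$ from any conditional density $f$. Report any interval that contains $Y^*$ and on which $f(X,\cdot)\ge f(X,Y^*)$, choosing it by an arbitrary, possibly random, rule. Then $f$ is least favourable for the resulting law. If $f$ is decreasing in $y$, for instance, we may always report $[0,Y^*]$. Thus a single target $f$ is shared by many observed laws, which may have no exact reports and no smoothness in $x$.

## 3 Estimation

Throughout Sections 3 and 4, a *score* is a Borel function $g:[0,1]^{d+1}\to[0,B]$, where $B>1$ is fixed. Put
$$g(x,S)=\inf_{y\in S}g(x,y),\qquad \ell_g(x,S)=\frac12\int_0^1g(x,y)^2\,dy-g(x,S).$$
This loss is convex in $g$ and reduces to the least squares loss for density estimation when $S$ is a point. If $P$ has a least favourable density $f\le B$, define the excess risk $\Delta(g)=\mathbb E(\ell_g-\ell_f)$.

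**Lemma 1.** *If $P$ has a least favourable density $f\le B$, every score $g$ satisfies*
$$\Delta(g)=\tfrac12\|g-f\|_{L^2(m)}^2+\mathbb E\{g(X,Y^*)-g(X,S)\},\tag{3}$$
$$\mathbb E(\ell_g-\ell_f)^2\le12B^2\Delta(g),\tag{4}$$
$$\sup_{t\in[0,\infty]}\{\nu(g\ge t)-\lambda m(g\ge t)\}\ge\Gamma(\lambda)-\sqrt{\Delta(g)}\qquad\text{for all }\lambda\ge0.\tag{5}$$

Both terms in (3) are nonnegative, so $f$ minimises the risk. The second term is specific to censoring. It charges the score for ranking some point of the bracket below $Y^*$. Inequality (4) gives a variance bound without any condition on the brackets, and (5) converts a small risk into efficient level sets.

Let $\mathcal G$ be a class of scores that is totally bounded in the supremum norm. Let $H(u)$ be the logarithm of the size of its smallest $u$-net, taken inside $\mathcal G$. Given $N$ observations, let $\hat g$ be a measurable minimiser of the average loss over $\mathcal G$, up to an error of $1/N$.

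**Theorem 1.** *Suppose that $P$ has a least favourable density $f\le B$. For any $\delta>0$ and integer $L\ge0$, with $\delta_l=2^{-l}\delta$,*
$$\mathbb E\Delta(\hat g)\le2\inf_{g\in\mathcal G}\Delta(g)+K_B\left\{\delta^2+\frac{1+H(\delta)}N+\delta_L+\sum_{l=1}^L\delta_l\sqrt{\frac{H(\delta_l)}N}\right\},$$
*where $K_B$ depends only on $B$.*

## 4 Conformal inference with a learned score

A particular level set of a good score can still be poor, because small holes save little volume and can exclude many brackets. We therefore discard inefficient thresholds before calibrating. Take three disjoint subsamples of size $N=\lfloor n/3\rfloor$.

1. *Fit.* Compute a score $\hat g$ from the first subsample, by any method.

2. *Select thresholds.* For $t\in[0,\infty]$, let $\hat m(t)$ and $\hat\nu(t)$ be the averages of $\mu\{y:\hat g(X_i,y)\ge t\}$ and $\mathbf 1\{\hat g(X_i,S_i)\ge t\}$ over the second subsample. The upper boundary of the convex hull of the points $(\hat m(t),\hat\nu(t))$ is a polygonal path from $(0,0)$ to $(1,1)$. To compute it, only $0$, $\infty$ and the observed values $\hat g(X_i,S_i)$ are needed. Let $\infty=t_0>\dots>t_J=0$ index its vertices, and put $C_{(j)}=\{\hat g\ge t_j\}$.

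3. *Calibrate.* Let $\xi_i$ be independent and uniform on $(0,1)$. On the third subsample compute
$$s_i=\min\{j:S_i\subseteq C_{(j)}(X_i)\}-\xi_i.$$
Let $\vartheta$ be the $\lceil(1-\alpha)(N+1)\rceil$-th smallest of these scores, or $J$ if that rank exceeds $N$. Report
$$\tilde C=C_{(\lfloor\vartheta+\xi_{n+1}\rfloor)}.$$

**Theorem 2.** *If $Z_1,\dots,Z_{n+1}$ are exchangeable, then $\mathbb P\{S_{n+1}\subseteq\tilde C(X_{n+1})\}\ge1-\alpha$. In particular, $\tilde C$ is valid for every $P$. If the observations are i.i.d. and $P$ has a least favourable density $f\le B$, then*
$$\mathbb E\,m(\tilde C)-V_P\le\frac2\alpha\left(\mathbb E\sqrt{\Delta(\hat g)}+\frac5{\sqrt N}\right).$$

The first two steps do not involve $\alpha$, so one fit serves every coverage level.

## 5 Minimax rates

Let $\Sigma(\beta,B)$ consist of the nonnegative functions on $[0,1]^{d+1}$ whose partial derivatives up to order $\lceil\beta\rceil-1$ are bounded by $B$, and whose derivatives of that order are Hölder with exponent $\beta-\lceil\beta\rceil+1$ and constant $B$.

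**Assumption 1 (Smoothness).** The law $P$ has a least favourable density in $\Sigma(\beta,B)$.

Let $\mathcal P$ be the class of such laws, and let $\mathcal P_0\subset\mathcal P$ contain those with $Y^L=Y^U$ almost surely. Then $\mathcal P_0$ is the usual Hölder model for a conditional density. Both classes have the same targets and leave $P_X$ unrestricted. For either class $\mathcal Q$, define
$$R_n(\mathcal Q)=\inf_{C_n}\ \sup_{P\in\mathcal Q}\{\mathbb E\,m(C_n)-V_P\},$$
where the infimum is over procedures that are valid for every $P\in\mathcal Q$. Finally, put
$$\rho_n=n^{-\beta/\max\{2\beta+d+1,\ 2d+1+\min(\beta,1)\}}.$$

**Theorem 3.** *Fix $\alpha\in(0,1)$, $d\ge1$, $\beta>0$ and $B>1$. The following hold for all sufficiently large $n$, with constants that do not depend on $n$.*

1. *With exact outcomes, $R_n(\mathcal P_0)\asymp n^{-\beta/(2\beta+d+1)}$.*
2. *If $\beta>(d+1)/2$, then $R_n(\mathcal P)\asymp\rho_n\asymp R_n(\mathcal P_0)$.*
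3. *If $\beta\le(d+1)/2$, then for every $\eta>0$,*
$$n^{-\eta}\rho_n\lesssim R_n(\mathcal P)\lesssim\rho_n\sqrt{\log n}.$$

*The upper bounds are attained by the procedure of Sections 3 and 4, with $\mathcal G$ depending on $n$, $d$, $\beta$ and $B$. All three statements remain true with $V_P^c$ in place of $V_P$.*

Censoring therefore changes the minimax exponent if and only if $\beta<(d+1)/2$.

Decomposition (3) suggests why. An error of size $u$ in the score costs $u^2$ in the first term. It can cost $u$ in the second, by reversing the ranking of the two endpoints of a bracket. Variation of size $n^{-\beta/(d+1)}$ can be hidden between the observations, and the square root in (5) turns this into $n^{-\beta/(2d+2)}$. When $\beta<1$, the connectedness of intervals helps. Narrow peaks of $f$ can be removed without increasing the second term of (3), which gives the third regime.

The lower bound needs more than this heuristic. Coverage is averaged over the sample, so a procedure could try to be correct on average by overreacting in the few small regions that contain observations. We construct laws under which the average response of any procedure is nearly a polynomial in a local parameter, while the correct matching of left and right endpoints depends logarithmically on that parameter. No nonzero polynomial changes sign along a logarithmic curve, and this forces a loss of volume.

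Sections 2–4 do not use the fact that $S$ is an interval. This gives the following extension.

**Corollary 1.** *Let $Y\in[0,1]^k$, let $S$ be an arbitrary nonempty random compact subset of $[0,1]^k$, and define the two classes by Hölder smoothness on $[0,1]^{d+k}$. If $\beta\ge1$, statements 1–3 of Theorem 3 hold for the benchmark $V_P$, with $d$ replaced by $d+k-1$. In particular, the threshold is $\beta=(d+k)/2$.*

## 6 Conclusion

We have separated two effects of interval censoring on prediction. Censoring moves the target from the true conditional density to a least favourable one. Over Hölder classes, it also worsens the minimax exponent for approaching that target, exactly when the smoothness is below half the joint dimension of covariates and outcome. A conformal procedure that covers entire brackets attains the optimal exponent in every regime.

Our results concern marginal coverage and average volume, without a margin condition. Rates under margin conditions, adaptation to unknown smoothness, and the subpolynomial factor in Theorem 3(3) remain to be determined.

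## Appendix A: Proofs

### A.1 Proofs for Section 2

We use two published results.

- *Huber and Strassen (1973, Theorem 4.1), with one capacity additive.* Let $m$ be a probability measure on a Polish space and let $\nu$ be the conjugate of a 2-alternating Choquet capacity. There are a probability measure $Q\ge\nu$ and a $[0,\infty]$-valued version $f$ of $dQ/dm$, infinite on the singular part of $Q$, such that $Q(f>t)=\nu(f>t)$ for all $t$. The containment functional of a nonempty random compact set is such a conjugate.
- *Artstein (1983).* A probability measure dominates this containment functional if and only if it is the law of a selection of the random set on a suitable probability space.

**Proof of Proposition 1.** Apply both results to $\{X\}\times S$. This gives a completion with $(X,Y^*)\sim Q$. If $Q'\ll m$ is the law of $(X,Y)$ under another completion, then
$$Q(f>t)=\nu(f>t)\le Q'(f>t)\to0\quad\text{as }t\to\infty.$$
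Hence $Q$ has density $f$. The event $\{f(X,\cdot)>t\text{ on }S\}$ is contained in $\{f(X,Y^*)>t\}$ and has the same probability. Taking all rational $t$ gives (1).

Suppose that $f'$ is also least favourable, with selection $Y'$, and couple the two selections given $Z$. For $\psi=\arctan f-\arctan f'$, condition (1) gives $\psi(X,Y^*)\le\psi(X,Y')$. Thus $\int\psi\,(f-f')\,dm\le0$, so $f=f'$ almost everywhere.

For a valid procedure let $\varphi(x,y)=\mathbb P\{y\in C_n(x)\}$. Coverage of $Y^*$ implies
$$1-\alpha\le\int\varphi f\,dm\le\lambda\,\mathbb E\,m(C_n)+\Gamma(\lambda).$$
Now let $\lambda\in(0,\infty)$ be an $\alpha$-quantile of $f(X,Y^*)$. By (1), some randomisation between $\{f>\lambda\}$ and $\{f\ge\lambda\}$ contains $S$ with probability exactly $1-\alpha$. It is valid and makes both inequalities equalities. This proves the formula for $V_P$.

Finally, a set $C$ with conditional bracket coverage at least $1-\alpha$ at $x$ satisfies $1-\alpha\le\lambda\mu(C)+\int(f(x,y)-\lambda)_+dy$. Taking infima and integrating gives $V_P\le V_P^c$. ∎

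### A.2 Proofs for Section 3

**Proof of Lemma 1.** With $A=g(X,Y^*)-g(X,S)\in[0,B]$, condition (1) gives
$$\ell_g-\ell_f=\tfrac12\int(g^2-f^2)(X,y)\,dy-(g-f)(X,Y^*)+A.$$
Taking expectations proves (3). The three terms have second moments at most $B^2\|g-f\|^2$, $B\|g-f\|^2$ and $B\,\mathbb EA$, with norms in $L^2(m)$. This proves (4).

Denote the left side of (5) by $\Gamma_g(\lambda)$. Since $\nu(C)\le\int_Cf\,dm$, we have $\Gamma_g\le\Gamma$. By Fubini's theorem,
$$\int_0^\infty\Gamma=\tfrac12\|f\|^2=-\mathbb E\ell_f,\qquad
\int_0^\infty\Gamma_g\ge\int_0^\infty\{\nu(g\ge\lambda)-\lambda m(g\ge\lambda)\}\,d\lambda=-\mathbb E\ell_g.$$
Hence $\int_0^\infty(\Gamma-\Gamma_g)\le\Delta(g)$. Both functions are nonincreasing, 1-Lipschitz and equal to one at zero. Their difference is therefore 1-Lipschitz and vanishes at zero. If it equals $z$ at some point, it lies above a triangle of area $z^2$ with base in $[0,\infty)$. Thus $z^2\le\Delta(g)$. ∎

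**Proof of Theorem 1.** Write $h_g=\ell_g-\ell_f$ and let $P_N$ be the empirical measure. Then $|h_g|\le2B^2$ and $\|h_g-h_{g'}\|_\infty\le2B\|g-g'\|_\infty$. Let $\pi_lg$ be a nearest point to $g$ in a smallest $\delta_l$-net, and put $\kappa=1/(48B^2)$.

Since $e^z\le1+z+z^2$ for $|z|\le1$, every fixed $g$ satisfies
$$\mathbb E\exp\big(N\kappa\{(P-P_N)h_g-\kappa Ph_g^2\}\big)\le1.$$
Consequently, $T_1=\max_g\{(P-P_N)h_{\pi_0g}-\kappa Ph_{\pi_0g}^2\}$ has expectation at most $H(\delta)/(\kappa N)$. By (4),
$$\kappa Ph_{\pi_0g}^2\le\kappa(2Ph_g^2+8B^2\delta^2)\le\Delta(g)/2+\delta^2/6.$$

Next let $T_2=\sup_g(P-P_N)(h_g-h_{\pi_0g})$. Decompose $h_g-h_{\pi_0g}$ into $h_g-h_{\pi_Lg}$ and the links $h_{\pi_lg}-h_{\pi_{l-1}g}$. The $l$-th link is bounded by $6B\delta_l$ and ranges over at most $e^{2H(\delta_l)}$ functions. Hoeffding's maximal inequality gives
$$\mathbb ET_2\lesssim\delta_L+\sum_{l=1}^L\delta_l\sqrt{H(\delta_l)/N}.$$
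For any fixed $g_0\in\mathcal G$,
$$\Delta(\hat g)=(P-P_N)h_{\hat g}+P_Nh_{\hat g}\le T_1+T_2+\Delta(\hat g)/2+\delta^2/6+P_Nh_{g_0}+1/N.$$
Rearrange and take expectations. ∎

### A.3 Proofs for Section 4

**Proof of Theorem 2.** Condition on the first two subsamples. The calibration scores and $s_{n+1}$ are exchangeable and less than $J$. Moreover, $S_{n+1}\subseteq\tilde C(X_{n+1})$ exactly when $s_{n+1}\le\vartheta$. The usual rank argument gives the coverage statement.

For the volume bound, let $M(u)$ and $G(u)$, $0\le u\le J$, be the linear interpolations of $m(C_{(j)})$ and $\nu(C_{(j)})$. Then $G$ is the distribution function of a score, and $\mathbb E\,m(\tilde C)=\mathbb EM(\vartheta)$. Put
$$\eta_1=\sup_t|\hat\nu(t)-\nu(\hat g\ge t)|,\qquad\eta_2=\sup_t|\hat m(t)-m(\hat g\ge t)|,$$
and let $\zeta(u)=(G(u)-1+\alpha)_++\sqrt{\Delta(\hat g)}+2\eta_1$. We claim that
$$M(u)\le V_P+2\zeta(u)/\alpha+2\eta_2\qquad\text{for all }u.\tag{6}$$

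If the corresponding point of the empirical polygon has first coordinate zero, then $M(u)\le\eta_2$. Otherwise that point lies on a supporting line of the hull with finite slope $\lambda\ge0$. By (5),
$$G(u)-\lambda M(u)\ge\Gamma(\lambda)-\sqrt{\Delta(\hat g)}-2\eta_1-2\lambda\eta_2,$$
and hence
$$\Gamma(\lambda)+\lambda M(u)\le1-\alpha+\zeta(u)+2\lambda\eta_2.$$
If $\lambda\ge\alpha/2$, use $\Gamma(\lambda)\ge1-\alpha-\lambda V_P$ from (2) to obtain (6). If $\lambda<\alpha/2$, use $\Gamma(\lambda)\ge1-\lambda$ to obtain $1\le2\zeta(u)/\alpha+2\eta_2$. Since $M(u)\le1$, this also gives (6).

The Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) gives $\mathbb E\eta_1\le\sqrt{\pi/(2N)}$. The same bound holds for $\eta_2$ by Jensen's inequality, because $\hat m$ is a conditional expectation of the empirical survival function of $\hat g(X_i,U_i)$, with $U_i$ independent and uniform.

Since $G$ is continuous, $G(\vartheta)$ is a uniform order statistic or equals one. Its mean is at most $1-\alpha+1/(N+1)$ and its variance is at most $1/(4N)$. Thus $\mathbb E(G(\vartheta)-1+\alpha)_+\le N^{-1/2}$. Set $u=\vartheta$ in (6), take expectations and use $1+3\sqrt{\pi/2}<5$. ∎

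### A.4 Proofs for Section 5: upper bounds

Since $V_P\le V_P^c$, it suffices to prove the upper bounds for $V_P$ and the lower bounds for $V_P^c$. By Theorem 2, the upper bounds follow from bounds on $\mathbb E\Delta(\hat g)$. The class $\Sigma=\Sigma(\beta,B)$ has entropy $H(u)\lesssim u^{-(d+1)/\beta}$ (van der Vaart and Wellner, 1996, Theorem 2.7.1).

For $\beta<1$ we use a smaller class, obtained by the opening operation of Matheron (1975). For $r\in(0,1]$, define
$$O_rg(x,y)=\max_{I\ni y}\ \min_{z\in I}g(x,z),$$
where $I$ ranges over closed subintervals of $[0,1]$ of length $r$.

**Lemma 2.** *Let $\beta<1$ and $P\in\mathcal P$. Then $\Delta(O_rf)\le B^2r^{2\beta}/2$. For $0<u\le1$, the class $O_r\Sigma$ has entropy*
$$H(u)\lesssim r^{\beta-1}u^{-1-d/\beta}\log(e/u).$$

**Proof.** Clearly $f-Br^\beta\le O_rf\le f$. Let $I$ attain $t=O_rf(X,Y^*)$. By (1), $f(X,\cdot)\ge t$ on $I\cup S$, which is an interval of length at least $r$. Hence $O_rf(X,\cdot)\ge t$ on $S$. The second term in (3) therefore vanishes, which proves the first claim.

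Let $g\in O_r\Sigma$. It is $\beta$-Hölder in $x$ with constant $B$. Translating the maximising interval shows that the same holds in $y$. If $y_1<y<y_2\le y_1+r$, every interval of length $r$ containing $y$ contains $y_1$ or $y_2$, so
$$g(x,y)\le\max\{g(x,y_1),g(x,y_2)\}.$$
Thus $g(x,\cdot)$ is quasi-convex on each interval of length $r$ and has variation at most $2Br^\beta$ there. It follows that $g(x,\cdot)$ is a difference of two nondecreasing functions with values in $[0,T]$, where $T\asymp r^{\beta-1}$.

Take grids of mesh at most $u^{1/\beta}$, with $O(u^{-d/\beta})$ points in $x$ and $O(u^{-1/\beta})$ points in $y$. At each grid point in $x$, round the two monotone functions down to multiples of $u$ on the grid in $y$. Each rounded sequence is determined by where it first reaches each of at most $T/u$ levels. The logarithm of the total number of such records is $O(u^{-d/\beta}(T/u)\log(e/u))$. Functions with the same record differ by $O(u)$ uniformly. ∎

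**Proof of the upper bounds in Theorem 3.** With exact outcomes, $\Delta(g)=\|g-f\|^2/2$. Let $\mathcal G$ be a smallest $\varepsilon$-net of $\Sigma$, where $\varepsilon=n^{-\beta/(2\beta+d+1)}$. Theorem 1 with $L=0$ and $\delta\downarrow0$ gives $\mathbb E\Delta(\hat g)\lesssim\varepsilon^2$.

With interval outcomes, apply Theorem 1 with $\delta=\rho_n$ and the smallest $L$ such that $\delta_L\le\rho_n^2$. There are three cases.

- If $\beta>(d+1)/2$, take $\mathcal G=\Sigma$ and $p=(d+1)/\beta<2$. Then $n=\rho_n^{-2-p}$, and the sum in Theorem 1 is geometric with its largest term first. This gives $\mathbb E\Delta(\hat g)\lesssim\rho_n^2$.

- If $1\le\beta\le(d+1)/2$, take $\mathcal G=\Sigma$ and $p=(d+1)/\beta\ge2$. Then $H(u)\lesssim n(\rho_n^2/u)^p$. Each of the $O(\log n)$ terms is $O(\rho_n^2)$, so $\mathbb E\Delta(\hat g)\lesssim\rho_n^2\log n$.

- If $\beta<1$, take $\mathcal G=O_r\Sigma$ with $r=\rho_n^{1/\beta}$, and put $p=1+d/\beta>2$. Lemma 2 gives $\inf_{\mathcal G}\Delta\lesssim\rho_n^2$. Since $r^{\beta-1}\rho_n^{-2p}=n$, it also gives $H(u)\lesssim n(\rho_n^2/u)^p\log n$ for $\delta_L\le u\le\delta$. The sum is geometric with its largest term last, and again $\mathbb E\Delta(\hat g)\lesssim\rho_n^2\log n$.

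In each case Theorem 2 and Jensen's inequality complete the proof. ∎

### A.5 Proofs for Section 5: lower bounds

In both constructions $X$ is uniform, so $m$ is Lebesgue measure. Given a valid procedure and a family of laws $P_\theta$, write
$$\varphi_\theta(x,y)=\mathbb P_\theta\{y\in C_n(x)\}.$$
The expected volume under $P_\theta$ is $\int\varphi_\theta$.

**Proof of the lower bounds in Theorem 3(1) and (2).** Since $R_n(\mathcal P)\ge R_n(\mathcal P_0)$, it suffices to consider exact outcomes. Let $r=1/\lceil n^{1/(2\beta+d+1)}\rceil$. Fix a nonzero smooth function $\psi$, supported in $(0,1)^{d+1}$, with $\int\psi(x,y)\,dy=0$ for all $x$. Let $\psi_j$ be its copies on the grid cubes of side $r$, and put
$$f_\theta=1+br^\beta\sum_j\theta_j\psi_j,\qquad\theta_j\in\{-1,1\}.$$
For a small constant $b>0$, these are conditional densities in $\Sigma$ with values in $[1/2,3/2]$.

By Pinsker's inequality, changing one sign changes the law of the sample by $O(b)$ in total variation. For independent uniform signs we therefore have $|\mathbb E\,\theta_j\varphi_\theta(x,y)|\lesssim b$. Averaging the validity condition $\int\varphi_\theta f_\theta\ge1-\alpha$ gives
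$$\mathbb E\int\varphi_\theta\ge1-\alpha-O(b^2r^\beta).$$

To bound the oracle, fix $x$. Put $z=\int|f_\theta-1|\,dy$, $s=\operatorname{sgn}(f_\theta-1)$ and $a=\min(\alpha,1-\alpha)/2$. The function $1-\alpha+a(s-\int s\,dy)$ takes values in $[0,1]$. It has integral $1-\alpha$ and $f_\theta$-mass $1-\alpha+az\le1$. Scaling it down to mass $1-\alpha$ leaves an integral of at most $(1-\alpha)(1-az)$. By the Neyman–Pearson lemma a measurable set does at least as well, and finite unions of intervals do so up to an arbitrarily small error. Hence
$$V_{P_\theta}^c\le1-\alpha-(1-\alpha)ab\,r^\beta\|\psi\|_1.$$
For sufficiently small $b$, the average excess volume is at least a constant multiple of $r^\beta$. ∎

The remaining lower bound uses the following fact. Put $w_0=\log(3/2)$.

**Lemma 3.** *Fix an integer $k$ and $p_0>0$. There are constants $c_0,\zeta>0$ with the following property. Let $t(z)=t_0+pz$, with $p\ge p_0$, map $[-1,1]$ into $[3/4,5/4]$. Then every polynomial $T(z,w)$ of degree at most $k$ in each variable satisfies*
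$$\int_{-1}^1\int_{-w_0}^{w_0}\mathbf 1\{|w-\log t(z)|>\zeta\}\,\big[\operatorname{sgn}(\log t(z)-w)\,T(z,w)\big]_+\,dw\,dz\ge c_0\|T\|_\infty,$$
*where the norm is taken over the rectangle of integration.*

**Proof.** First omit the indicator. The integral is continuous in $(T,t_0,p)$ by dominated convergence. If it vanishes, then $T\le0$ on one side of the curve $w=\log t(z)$ and $T\ge0$ on the other. Since $|\log t(z)|<w_0$, the polynomial vanishes on the curve. Thus $T((e^w-t_0)/p,w)=0$ on an interval. The functions $w^ie^{jw}$ are linearly independent, so $T=0$.

By compactness, the integral is at least some $2c_0>0$ over all admissible $(t_0,p)$ and all $T$ of norm one. The strip removed by the indicator has area at most $4\zeta$. Take $\zeta=c_0/4$ and use homogeneity. ∎

**Proof of the lower bound in Theorem 3(3).** Let $\gamma=\min(\beta,1)$ and fix $\kappa\in(0,\gamma/2)$. Constants may depend on $\kappa$, and $n$ is large throughout. Define
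$$r=\frac1{2\lceil n^{1/(2d+1+\gamma-3\kappa)}\rceil},\qquad\tau=r^{1+\beta},\qquad W=r^{1+\gamma-\kappa},\qquad D=r^{1+\gamma-2\kappa},\qquad\omega=r^{2d}D.$$
These scales satisfy
$$\tau/W\le r^\kappa,\qquad W/D=r^\kappa,\qquad r^2\le D=o(r),\qquad n\omega\le r^\kappa.\tag{7}$$
We show that the worst-case excess volume is at least a constant multiple of $r^\beta$. As $\kappa$ is arbitrarily small, this proves the claim.

*Step 1: the least favourable densities.* Put $a=\min(\alpha,1-\alpha)/5$. Choose a smooth, even, 2-periodic function $h$ with mean zero that is nonincreasing on $[0,1]$ and has slope $-1$ on $[1-\alpha-4a,1-\alpha+4a]$. For a small constant $b>0$, let
$$F(u)=1+br^\beta h(u/r).$$
Divide $[0,1]$ into $1/(2r)$ intervals $[c-r,c+r]$, which we call *hills*, and set $\bar f(c\pm u)=F(u)$ for $0\le u\le r$. Write
$$u_0=(1-\alpha)r,\qquad U_l=[u_0-lar,\ u_0+lar],\qquad\lambda=F(u_0),\qquad\sigma=br^{\beta-1}.$$
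On $U_4$ we have $F(u)=\lambda-\sigma(u-u_0)$.

Fix a smooth $\chi\ge0$, supported in $[-1,1]$, with $\sum_{i\in\mathbb Z}\chi(\cdot-i)=1$. Products of its translates and dilates give a partition of unity in $(x,u)$ with mesh $r^2$ in each coordinate of $x$ and mesh $D$ in $u$. Let $\psi_j$ be the members whose supports meet $[0,1]^d\times U_1$. Each support has volume $O(\omega)$. At every point of $[0,1]^d\times U_1$, some $\psi_j$ is at least $2^{-d-1}$.

Give each hill its own parameters $\theta_j\in[-1,1]$, and on that hill put
$$t(x,u)=1+\tfrac14\sum_j\theta_j\psi_j(x,u).$$
We suppress the hill in this notation and write $\theta$ for the collection of all parameters. Then $3/4\le t\le5/4$ and $|\partial_ut|\lesssim1/D$, and $t=1$ for $u\notin U_2$.

Let $\Lambda(x,c-u)=\log t(x,u)$ on the left half of each hill, and let $\Lambda=0$ on the right halves. Define
$$f_\theta(x,y)=\bar f(y)-\sigma\tau\Big\{\Lambda(x,y)-\int_0^1\Lambda(x,y')\,dy'\Big\}.$$
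Here $\sigma\tau=b(r^2)^\beta$, and the derivatives of $\Lambda$ of order $l$ are $O(r^{-2l})$. Hence $f_\theta-1$ has Hölder norm $O(b)$. For small $b$, the function $f_\theta$ is a conditional density in $\Sigma$ with values in $[1/2,3/2]$. Also $\|f_\theta-\bar f\|_\infty\lesssim r^{2\beta}$.

Apart from an additive term depending only on $x$, the values of $f_\theta$ at $c-u$ and $c+v$ are
$$F(u+\tau\log t(x,u))\quad\text{and}\quad F(v).$$
The map $u\mapsto u+\tau\log t(x,u)$ is increasing by (7), so $f_\theta(x,\cdot)$ is unimodal on each hill. Consider a bracket
$$[c-u,\ c+u+\tau w],\qquad u\in U_3,\quad|w|\le w_0.\tag{8}$$
The minimum of $f_\theta(x,\cdot)$ over this bracket is at the left endpoint if $w<\log t(x,u)$, and at the right endpoint if $w>\log t(x,u)$.

*Step 2: the observed laws.* Given $X=x$, assign to the brackets (8) in each hill the mass $q\,du\,dw$, where
$$q(x,u,w)=\tfrac1{10}e^w\{2e^w-t(x,u)+\tau\partial_ut(x,u)\}.$$
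Since $2e^w-t\ge1/12$ and $\tau\partial_ut=o(1)$, we have $1/200\le q\le1/2$. Let $f_\theta^{\rm br}(x,\cdot)$ be the density obtained by moving the mass of each bracket to its minimising endpoint. Since $2w_0<1$, it is at most $1/2$.

Complete $P_\theta$ by adding exact reports with density $f_\theta-f_\theta^{\rm br}\ge0$. The total mass is one. Let $Y^*$ be the exact report or the minimising endpoint, as appropriate. Then $Y^*$ has conditional density $f_\theta$ and satisfies (1). Thus $P_\theta\in\mathcal P$.

The choice of $q$ makes $f_\theta^{\rm br}$ a polynomial of degree at most two in $\theta$. On the left half of a hill, for $u\in U_3$,
$$f_\theta^{\rm br}(x,c-u)=\int_{-w_0}^{\log t}q\,dw=\tfrac1{10}\big(t-\tfrac23\big)\big(\tfrac23+\tau\partial_ut\big),$$
and the density is zero for other $u$. On the right half, observe that
$$q(x,v-\tau w,w)=\tfrac1{10}\frac{\partial}{\partial w}\Big[e^w\{e^w-t(x,v-\tau w)\}\Big].$$
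The expression in braces increases through zero on $[-w_0,w_0]$, and the right endpoint is selected where it is positive. If $[v-\tau,v+\tau]\subseteq U_3$, it follows that
$$f_\theta^{\rm br}(x,c+v)=\tfrac3{20}\big\{\tfrac32-t(x,v-\tau w_0)\big\}.$$
For all other $v$, the interval $[v-\tau,v+\tau]$ misses $U_2$, so the density does not depend on $\theta$.

*Step 3: every procedure responds almost polynomially.* Fix all parameters except one, denoted by $z$. The function $q$ is affine in $z$ and $f_\theta^{\rm br}$ is at most quadratic. Their nonconstant coefficients are bounded and supported on sets of measure $O(\omega)$. Varying $z$ changes $f_\theta$ by $O(r^{2\beta}\omega)$ in $L^1$. Therefore
$$P_\theta=P^{(0)}+zP^{(1)}+z^2P^{(2)}+E_z,$$
where $P^{(0)}$ is the law at $z=0$ and, in total variation,
$$\|P^{(1)}\|+\|P^{(2)}\|\lesssim\omega,\qquad\|E_z\|\lesssim r^{2\beta}\omega.$$

Choose an integer $k\ge2\beta/\kappa$ and expand the $n$-fold product of $P_\theta$. By (7), the terms containing $E_z$ have total norm at most $n\|E_z\|(1+O(\omega))^n\lesssim r^{2\beta}$. Among the other terms, those with more than $k$ factors equal to $zP^{(1)}+z^2P^{(2)}$ have total norm $O((n\omega)^{k+1})=O(r^{2\beta})$. The rest form a polynomial in $z$. Consequently, uniformly in $(x,y)$, $z$ and the other parameters,
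$$\varphi_\theta(x,y)=(\text{a polynomial in }z\text{ of degree at most }2k)+O(r^{2\beta}),\tag{9}$$
with coefficients that are measurable in $(x,y)$.

*Step 4: two sources of excess volume.* Let $\bar C=\{\bar f\ge\lambda\}$, the union of the intervals $[c-u_0,c+u_0]$, and put $\bar\Gamma=\int(\bar f-\lambda)_+$. Define
$$M_\theta=\int|\bar f-\lambda|\,|\varphi_\theta-\mathbf 1_{\bar C}|\,dx\,dy$$
and
$$A_\theta=\sum_c\int q\,\Big[\operatorname{sgn}(\log t(x,u)-w)\{\varphi_\theta(x,c-u)-\varphi_\theta(x,c+u+\tau w)\}\Big]_+dx\,du\,dw,$$
where $(u,w)$ ranges as in (8).

Consider the completion of $P_\theta$ that selects the endpoint with the smaller value of $\varphi_\theta(X,\cdot)$. This rule does not depend on the realised sample, so Definition 1 applies to it. Its coverage is $\int\varphi_\theta f_\theta-A_\theta$. Hence
$$1-\alpha\le\lambda\int\varphi_\theta+\bar\Gamma-M_\theta-A_\theta+O(r^{2\beta}).\tag{10}$$

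To bound the oracle, fix $x$. For $s\in U_1$ let
$$C_s=\{y:f_\theta(x,y)\ge f_\theta(x,c+s)\},$$
where the threshold is the same for every hill. In each hill this set is an interval $[c-s',c+s]$ with $|s'-s|\le\tau$. By (1), its conditional bracket coverage is $\int_{C_s}f_\theta\,dy$, which is continuous in $s$ and equals $s/r+O(r^\beta)$. The coverage is therefore $1-\alpha$ for some $s=u_0+O(\tau)$. For this $s$, we have $|\bar f-\lambda|\lesssim r^{2\beta}$ on $C_s\triangle\bar C$, so
$$1-\alpha-\lambda\mu(C_s)=\int_{C_s}(f_\theta-\lambda)\,dy\ge\bar\Gamma-O(r^{2\beta}).$$
Integrating over $x$ and combining with (10) gives
$$\lambda\Big(\int\varphi_\theta-V_{P_\theta}^c\Big)\ge A_\theta+M_\theta-O(r^{2\beta}).\tag{11}$$

*Step 5: any decline in the inclusion probability contributes to $A_\theta$.* From now on the parameters are independent and uniform on $[-1,1]$, and $\mathbb E$ averages over them. Fix $x$ and a hill. For $|i|\le I=\lfloor ar/W\rfloor$, put
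$$u_i=u_0+iW\in U_1,\qquad\chi_i(u)=\chi((u-u_i)/W),$$
$$T_i(\theta,w)=\int\chi_i(u)\{\varphi_\theta(x,c-u)-\varphi_\theta(x,c+u+\tau w)\}\,du.$$
Let $A_{\theta,i}$ be the integral over $(u,w)$ in the definition of $A_\theta$, with the additional weight $\chi_i(u)$. Then $\sum_c\int\sum_iA_{\theta,i}\,dx\le A_\theta$.

Choose $j$ with $\psi_j(x,u_i)\ge2^{-d-1}$, and condition on all parameters except $z=\theta_j$. Then $t(x,u_i)=t_0+pz$ with $p\ge2^{-d-3}$. Write the second part of $T_i$ as $\int\chi_i(v-\tau w)\varphi_\theta(x,c+v)\,dv$ and expand $\chi_i$ to order $k$ in $w$. The integrated remainder is $O(W(\tau/W)^{k+1})=O(Wr^{2\beta})$. Together with (9), this shows that $T_i$ is uniformly within $O(Wr^{2\beta})$ of a polynomial of degree at most $2k$ in each of $z$ and $w$.

Take $\zeta$ from Lemma 3 for this degree and $p_0=2^{-d-3}$. On the support of $\chi_i$, the difference $|\log t(x,u)-\log t(x,u_i)|$ is $O(W/D)$ and hence less than $\zeta$. Using $q\ge1/200$ and convexity of the positive part,
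$$A_{\theta,i}\ge\frac1{200}\int_{-w_0}^{w_0}\mathbf 1\{|w-\log t(x,u_i)|>\zeta\}\big[\operatorname{sgn}(\log t(x,u_i)-w)\,T_i(\theta,w)\big]_+dw.$$
Integrate over $z$ and apply Lemma 3 to the approximating polynomial. This gives
$$\sup_{z,w}|T_i|\lesssim\int_{-1}^1A_{\theta,i}\,dz+Wr^{2\beta}.$$
In particular, the local decline
$$Q_i=T_i(\theta,w_0)-T_i(\theta,0)=\int\chi_i(u)\{\varphi_\theta(x,c+u)-\varphi_\theta(x,c+u+\tau w_0)\}\,du$$
satisfies
$$\mathbb E|Q_i|\lesssim\mathbb EA_{\theta,i}+Wr^{2\beta}.\tag{12}$$

*Step 6: the absence of a decline contributes to $M_\theta$.* Keep $x$ and the hill fixed, and let $\Phi=\sum_{|i|\le I}(1-|i|/I)\chi_i$. Then $\Phi(u_0)=1$. Adjacent weights differ by $1/I$ and the translates of $\chi$ sum to one, so $|\Phi'|\le K/r$ for a constant $K$. We have
$$\sum_i|Q_i|\ge\int\varphi_\theta(x,c+v)\{\Phi(v)-\Phi(v-\tau w_0)\}\,dv,$$
and the integrand is supported in $U_2$. If $\varphi_\theta(x,c+v)$ is replaced by $\mathbf 1\{v\le u_0\}$, the integral becomes $\int_{u_0-\tau w_0}^{u_0}\Phi\ge\tau w_0/2$. Therefore
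$$\sum_i|Q_i|\ge\tau w_0\Big(\frac12-\frac{K\varepsilon}r\Big),\qquad\text{where}\quad\varepsilon=\int_{U_2}\big|\varphi_\theta(x,c+v)-\mathbf 1\{v\le u_0\}\big|\,dv.$$

Let $M_{\theta,c}(x)$ be the contribution of this hill and this $x$ to $M_\theta$. On $U_2$ we have $|\bar f(c+v)-\lambda|=\sigma|v-u_0|$, and the integrand defining $\varepsilon$ is at most one. Hence $M_{\theta,c}(x)\ge\sigma\varepsilon^2/4$.

If $\varepsilon\le r/(4K)$, then $\sum_i|Q_i|\ge\tau w_0/4$. Otherwise $M_{\theta,c}(x)\gtrsim\sigma r^2=b\tau$. In both cases,
$$\sum_i|Q_i|+M_{\theta,c}(x)\gtrsim\tau.$$
Take expectations, apply (12), sum over the $1/(2r)$ hills and integrate over $x$. There are $O(1/W)$ pairs $(c,i)$, so
$$r^\beta=\tau/r\lesssim\mathbb E(A_\theta+M_\theta)+r^{2\beta}.$$
By (11), some $P_\theta\in\mathcal P$ satisfies $\int\varphi_\theta-V_{P_\theta}^c\gtrsim r^\beta$. ∎

**Proof of Corollary 1.** The proofs of the formula for $V_P$, Lemma 1 and Theorems 1 and 2 apply unchanged to random compact subsets of $[0,1]^k$. For $\beta\ge1$, the upper bounds use only the entropy of the Hölder class, which is now $O(u^{-(d+k)/\beta})$.

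For the lower bounds, use the constructions above with $d+k-1$ uniform covariates, and relabel $k-1$ of them as exactly observed coordinates of the outcome. This leaves $m$, the least favourable density, the validity condition and $V_P$ unchanged. ∎
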